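\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Pair}{\operatorname{Pair}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\Y}{\mathcal Y}

\title{Sharp Thresholds for Certifying Regression and Classification Accuracy Bounds from Random Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

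\begin{document}
\maketitle

\begin{abstract}
The average kernel size of Gottschling, Gawlikowski and Caprio locates, within a factor of two, the best achievable error on a dataset in which nearby inputs share their targets. On large datasets it is evaluated on random subsets. We determine how large a subset must be to certify the optimal error of the whole dataset within a factor $\rho$ and a small additive tolerance. For every norm on $\mathbb R^d$ and every compact metric target space there is a critical factor $\Lambda$. Out of $M$ samples, $\Theta(\sqrt M)$ are necessary and sufficient if $\rho\ge\Lambda$, and $\Theta(M/\log M)$ are necessary and sufficient if $1\le\rho<\Lambda$. No intermediate rate occurs. We identify $\Lambda$ for the standard losses. It equals $\sigma$ for classification error and mean absolute error, and $\sigma+1$ for mean squared error, where $\sigma$ is the supremum of the spectral radii of the proximity graphs between two packings of the input space. For the maximum norm, $\sigma=2^d$. The classification kernel size has the same transition at $\sigma+1$. In particular, for these losses a factor-two interval can be certified from $O(\sqrt M)$ samples in dimension one, and requires order $M/\log M$ samples for every norm in every higher dimension.
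\end{abstract}

\section{Introduction}

Consider a regression or classification problem given by a dataset $\D_M=\{(y_k,x_k)\}_{k=1}^M$, with inputs in $(\mathbb R^d,\|\cdot\|)$ and targets in a metric space $(\Y,d_\Y)$. Gottschling, Gawlikowski and Caprio \cite{GGC} model ambiguity by letting each input inherit the targets of all inputs within a noise threshold. We rescale this threshold to $1$.

\begin{definition}[Feasible sets and constructed dataset]
Let $B_k=\{j:\|x_j-x_k\|\le1\}$ and $N(k)=|B_k|$. The \emph{feasible set} of the anchor $x_k$ is the multiset $\{y_j:j\in B_k\}$. The \emph{constructed dataset} $\D_{M'}$ consists of the $M'=\sum_kN(k)$ pairs $(y_j,x_k)$ with $j\in B_k$.
\end{definition}

\noindent This is Algorithm~1 of \cite{GGC} with a constant input threshold, all samples as anchors, no cap on $N(k)$, and the target criterion switched off. Fix $p\in[1,\infty)$ and write $c=d_\Y^p$. The $p$-th power of the \textbf{optimal empirical error} on $\D_{M'}$ is
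\begin{equation}
\Opt(\D_M)=\frac1{M'}\sum_{k=1}^M\min_{z\in\Y}\sum_{j\in B_k}c(y_j,z).
\end{equation}
Indeed, equal inputs have equal feasible sets, and set-valued predictions do not lower the Hausdorff loss of \cite{GGC}. The $p$-th power of the \textbf{average kernel size} is
\begin{equation}
\Ker(\D_M)=\frac1{M'}\sum_{k:N(k)>1}\frac1{N(k)-1}\sum_{i,j\in B_k}c(y_i,y_j).
\end{equation}
The accuracy bounds of \cite{GGC}, which are proved anchor by anchor, read $2^{-p}\Ker\le\Opt\le\Ker$.

For their largest datasets, the authors of \cite{GGC} evaluate these bounds on random subsets of one or three thousand samples, and they caution that subsets of this size need not represent still larger datasets. We ask \emph{what a random subset can certify about the whole dataset}, by any method.

\subsection{Challenges}

\noindent\textbf{(i) Subsampling breaks up feasible sets.} Suppose that the data consist of well-separated duplicate pairs with conflicting class labels. Then $\Ker=1$, but the kernel size of a random subset of size $o(M)$, at the same threshold, tends to zero.

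\smallskip\noindent\textbf{(ii) The bounds are not pair statistics.} Although the kernel size averages distances between two targets, their weight depends on the entire feasible set of a third sample. Rescaling counts therefore does not remove the bias.

\subsection{Contributions}

We prove \emph{sharp deterministic bounds} on the optimal error in terms of the disagreement between neighboring samples (Theorem~\ref{thm:pair}). For the standard losses the best constants are given by a packing invariant $\sigma$ of the input space.

\smallskip\noindent We show that these constants are \emph{exact thresholds for sample complexity} (Theorem~\ref{thm:main}). The pair bounds can be estimated from $O(\sqrt M)$ samples. Any improvement of their ratio costs order $M/\log M$ samples, and this order also suffices for any fixed additive accuracy.

\smallskip\noindent We obtain the corresponding result for the \emph{average kernel size itself} (Theorem~\ref{thm:ker}).

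\smallskip\noindent\textbf{Scope of the results.} The dataset is arbitrary and fixed, and only the subset is random. The lower bounds hold for procedures that see all coordinates and targets in the subset and have unlimited computing time.

\subsection{Relation to previous work}

\noindent\textbf{Estimating achievable error.} Nearest-neighbor estimators of the residual variance target a population quantity under i.i.d.\ sampling \cite{DGLW}. Kong and Valiant \cite{KV} and Blum and Hu \cite{BH} estimate the best error in certain model classes from fewer labels than learning requires. The quantity here involves no model class and belongs to one finite dataset.

\smallskip\noindent\textbf{Graph parameters from samples.} The closest phenomenon is due to Feige \cite{Feige}. The average degree of a connected graph on $M$ vertices can be approximated within any factor above $2$ from $O(\sqrt M)$ degrees, whereas smaller factors require a linear number. Neighbor queries remove this barrier \cite{GR}. Both models return information on unsampled vertices, which a subset does not provide. Klusowski and Wu \cite{KW1,KW2} study induced-subgraph sampling for motif counts and connected components. Our pair estimator is the usual rescaled edge count in that model.

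\smallskip\noindent\textbf{Estimating the unseen.} The rate $M/\log M$ is known for support size and distinct elements \cite{VV,WY1,WY2}. A contrast between square-root and nearly linear sample sizes also occurs for R\'enyi entropies of order two and of nonintegral order \cite{AOST}. We borrow two tools from this literature: moment matching with Chebyshev polynomials \cite{RRSS,WY2}, and a smoothed Good--Toulmin estimator of the type in \cite{ET,OSW}.

\smallskip\noindent\textbf{Extremal graph theory.} Our deterministic bounds use the mass-shifting argument of Motzkin and Straus \cite{MS} and the Caro--Wei inequality \cite{AS}. Aharoni, Alon and Berger \cite{AAB} showed that excluding a large induced star keeps the spectrum of a graph away from the bipartite extreme. The regression case of Theorem~\ref{thm:pair} rests on a sharp statement of this kind for proximity graphs.

\smallskip\noindent\textbf{Positioning of the present work.} We know of no earlier sample complexity bounds for $\Opt$ or $\Ker$. The new elements are the two-rate dichotomy in the approximation factor, its exact location, and the construction of datasets that share all pair statistics but have optimal errors nearly a factor $\Lambda$ apart.

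\subsection{Outlook and impact}

For subset sizes between $\sqrt M$ and $M/\log M$, counting disagreeing neighbors already achieves the best worst-case factor. Neither a more elaborate estimator nor a larger subset in this range improves it.

\subsection{Outline}

Section~\ref{sec:main} states the main results, and Section~\ref{sec:app} evaluates them for specific norms. All proofs are in Section~\ref{sec:proofs}.

\section{Main results}\label{sec:main}

\subsection{Problem formulation}

The following assumption is in force throughout.

\begin{assumption}[Bounded targets]
The space $\Y$ is compact and has diameter $1$.
\end{assumption}

\noindent Thus $\Opt$ and $\Ker$ lie in $[0,1]$. By \emph{classification} we mean a finite $\Y$ with the Hamming metric and $p=1$. By \emph{absolute-error regression} we mean $\Y=[0,1]$ and $p=1$. By \emph{least-squares regression} we mean a convex subset $\Y$ of a Euclidean space and $p=2$.

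\begin{definition}[Certification complexity]
Let $F\in\{\Opt,\Ker\}$, $\rho\ge1$ and $\epsilon\in(0,1)$. A possibly randomized procedure receives $M$ and $K$ samples drawn uniformly without replacement from $\D_M$, and returns $\widehat F\ge0$. We denote by $K_F(M,\rho,\epsilon)$ the least $K$ for which some procedure satisfies
\[
\mathbb P\bigl(\widehat F-\epsilon\le F(\D_M)\le\rho\widehat F+\epsilon\bigr)\ge\tfrac34
\qquad\text{for every dataset of size }M.
\]
\end{definition}

\begin{definition}[Packing constants]
A \emph{packing} is a finite subset of $\mathbb R^d$ whose pairwise distances exceed $1$. Let $\kappa$ be the largest size of a packing in the closed unit ball, and let
\[
\sigma=\sup_{P,Q\text{ packings}}\Bigl\|\bigl(\mathbf 1_{\{\|a-b\|\le1\}}\bigr)_{a\in P,\,b\in Q}\Bigr\|_{\ell_2\to\ell_2}.
\]
\end{definition}

\noindent The number $\kappa$ is a strict version of the kissing number. Proposition~\ref{prop:sigma} shows that $2\le\sigma\le\kappa<\infty$.

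\subsection{Dataset-level accuracy bounds from pairs}

Define the \emph{pair disagreement} and the \emph{critical factor} by
\[
\Pair(\D_M)=\frac1{M'}\sum_{k=1}^M\sum_{j\in B_k}c(y_j,y_k),
\qquad
\Lambda=\sup\frac{\Pair(\D_M)}{\Opt(\D_M)},
\]
where the supremum runs over all finite datasets with $\Pair>0$. Taking $z=y_k$ in the definition of $\Opt$ gives
\begin{equation}\label{eq:sandwich}
\Lambda^{-1}\Pair\le\Opt\le\Pair.
\end{equation}

\begin{theorem}[The critical factor]\label{thm:pair}
For every norm on $\mathbb R^d$ the following hold.
\begin{enumerate}
\item[(a)] For every $\Y$ and $p$, we have $\sigma\le\Lambda\le(2+2\kappa^{1/p})^p$.
\item[(b)] For classification and for absolute-error regression, $\Lambda=\sigma$.
\item[(c)] For least-squares regression, $\Lambda=\sigma+1$.
\item[(d)] For classification, $\frac2{\sigma+1}\Pair\le\Ker\le2\Pair$.
\end{enumerate}
\end{theorem}

\begin{remark}[Spectrum of the optimal regressor]
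For least squares, the optimal regressor averages each feasible set. The proof of (c) shows that, over all finite input configurations, the infimum of the eigenvalues of this averaging operator is exactly $-(\sigma-1)/(\sigma+1)$. On the line this is $-1/3$.
\end{remark}

\subsection{Sampling thresholds}

The factor $\Lambda$ was defined through one particular statistic. Our main result shows that it limits every procedure.

\begin{theorem}[Two rates for the optimal error]\label{thm:main}
Fix the norm, $\Y$, $p$ and $\rho\ge1$. There is $\epsilon_0>0$ such that the following hold for each $\epsilon\in(0,\epsilon_0]$ and all sufficiently large $M$.
\begin{enumerate}
\item[(a)] If $\rho\ge\Lambda$, then, with an absolute constant $C$,
\[
\tfrac14\sqrt{\kappa M}\le K_{\Opt}(M,\rho,\epsilon)\le C\epsilon^{-2}\sqrt{\kappa M}.
\]
\item[(b)] If $\rho<\Lambda$, then
\[
c_0\frac M{\log M}\le K_{\Opt}(M,\rho,\epsilon)\le C_0\frac M{\log M}.
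\]
Here $c_0>0$ is independent of $M$ and $\epsilon$, and $C_0$ depends only on $\Y$, $p$ and $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Two rates for the average kernel size]\label{thm:ker}
With the same quantifiers, the bounds in Theorem~\ref{thm:main}(b) hold for $K_{\Ker}$ whenever $\rho<\sigma+1$, for every $\Y$ and $p$. For classification, the bounds in Theorem~\ref{thm:main}(a) hold for $K_{\Ker}$ whenever $\rho\ge\sigma+1$.
\end{theorem}

\noindent In particular, estimating the average kernel size to a small fixed additive error takes $\Theta(M/\log M)$ samples, even for binary labels on the real line.

\section{Applications}\label{sec:app}

\begin{proposition}[Values of the packing constants]\label{prop:sigma}
Every norm on $\mathbb R^d$ satisfies $\max\{2,\sqrt\kappa\}\le\sigma\le\kappa\le3^d$, and $\sigma\ge4$ if $d\ge2$. For the maximum norm, $\sigma=\kappa=2^d$. For the Euclidean plane, $4\le\sigma\le5$.
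\end{proposition}

\noindent The resulting critical factors are as follows. For the root-mean-squared error (RMSE) we have taken the square root of $\Lambda$.

\begin{center}
\begin{tabular}{lccc}
\toprule
Input space & Classification error & RMSE & Classification kernel size\\
\midrule
$\mathbb R$ & $2$ & $\sqrt3$ & $3$\\
$\ell_\infty^d$ & $2^d$ & $\sqrt{2^d+1}$ & $2^d+1$\\
$\ell_2^2$ & in $[4,5]$ & in $[\sqrt5,\sqrt6]$ & in $[5,6]$\\
\bottomrule
\end{tabular}
\end{center}

\noindent The interval of \cite{GGC} has ratio $2$ on the scale of the error, which corresponds to $\rho=2^p$. Theorems~\ref{thm:pair} and~\ref{thm:main} and Proposition~\ref{prop:sigma} give its cost.

\begin{corollary}[Cost of a factor-two interval]
For classification, absolute-error regression and least-squares regression, and for every sufficiently small fixed $\epsilon$, the quantity $K_{\Opt}(M,2^p,\epsilon)$ has order $\sqrt M$ if $d=1$. It has order $M/\log M$ for every norm if $d\ge2$.
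\end{corollary}

\section{Discussion}

The same disagreeing pairs can cause very different errors. If both members of a pair are surrounded by their own class, the pair causes two errors on the constructed dataset. If two classes occupy interleaved packings, a classifier can predict the opposite class at every anchor, and the disagreeing pairs cause no errors at all. Only the less numerous agreeing pairs are then misclassified. Triples of samples would separate these situations. However, a few large clusters, which contribute little to $M'$, can mask the difference in all statistics of orders three to $\log M$. This is why no intermediate rate occurs.

\section{Limitations \& Future Work}

First, the threshold is fixed in advance. A threshold recomputed from nearest-neighbor quantiles on each subset, as in some experiments of \cite{GGC}, defines a different quantity. We also do not treat the target criterion or variable thresholds. Second, the results are asymptotic and worst-case. We have not optimized the dependence on $\epsilon$, and the estimator with $M/\log M$ samples is not proposed as a practical method. Third, we do not know the exact value of $\sigma$ for Euclidean spaces of dimension at least two.

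\section{Conclusion}

Random subsets certify the optimal error on the constructed dataset at exactly two rates, $\sqrt M$ and $M/\log M$. For the standard losses, a packing constant of the input space determines which rate applies.

\section{Proofs}\label{sec:proofs}

We call $j$ and $k$ \emph{adjacent} if $j\in B_k$. Let $A$ be the symmetric matrix of this relation, with ones on the diagonal. The norm of a signed measure is its total variation norm. We begin with two lemmas.

\begin{lemma}\label{lem:cw}
For every $k$ we have $\sum_{i\in B_k}|B_i\cap B_k|^{-1}\le\kappa$. Moreover, $\sum_kN(k)^2\le\sqrt\kappa\,M'^{3/2}$.
\end{lemma}

\begin{proof}
The first claim is the Caro--Wei inequality. Order $B_k$ randomly and keep $i$ if it comes first in $B_i\cap B_k$. The inputs kept form a packing in a unit ball, and their expected number is the stated sum. Cauchy--Schwarz then gives $N(k)^2\le\kappa\sum_{i\in B_k}|B_i\cap B_k|\le\kappa M'$. Hence $\sum_kN(k)^2\le\sqrt{\kappa M'}\sum_kN(k)$.
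\end{proof}

\begin{lemma}\label{lem:ms}
All $u,v\in[0,\infty)^M$ satisfy $2u^\top Av\le\sigma(u^\top Au+v^\top Av)$.
\end{lemma}

\begin{proof}
Let $G(u,v)$ be the right side minus the left side. Suppose that distinct adjacent indices $i,j$ lie in the support of $u$. Since $(e_i-e_j)^\top A(e_i-e_j)=0$, the function $s\mapsto G(u+s(e_i-e_j),v)$ is affine. We can therefore move all the mass of one of the two indices to the other without increasing $G$. Repeat this for $u$ and then for $v$, until both supports correspond to packings. At that point $G=\sigma(\|u\|_2^2+\|v\|_2^2)-2u^\top Av\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}

\begin{proof}
Let $\phi_k\in\Y$ attain the minimum at anchor $k$ in the definition of $\Opt$.

\smallskip\noindent\textbf{Step 1: Interleaved packings.}
Let $0<\sigma'<\sigma$. Choose packings $P,Q$ whose proximity matrix has norm greater than $\sigma'$. Approximate its nonnegative leading singular vectors by rational vectors and clear denominators. This gives nonnegative integers $u_a,v_b$ with
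\[
O:=2\sum_{\|a-b\|\le1}u_av_b\ \ge\ \sigma'S,
\qquad S:=\sum_{a\in P}u_a^2+\sum_{b\in Q}v_b^2>0.
\]
Take $y,y'\in\Y$ at distance $1$. Form a dataset from $u_a$ copies of $(y,a)$ and $v_b$ copies of $(y',b)$. Let $s_k$ and $o_k$ count the targets in the $k$-th feasible set that equal and differ from $y_k$, respectively. Then $\sum s_k=S$ and $\sum o_k=O=M'\Pair$. Predicting the opposite target at each anchor gives $M'\Opt\le S$. Thus $\Lambda\ge\sigma$.

The function $(s,o)\mapsto so/(s+o)$ is concave and positively homogeneous, so
\begin{equation}\label{eq:parallel}
\sum_k\frac{s_ko_k}{s_k+o_k}\le\frac{SO}{S+O}\le\frac{M'\Pair}{\sigma'+1}.
\end{equation}
For least squares the left side is $M'\Opt$, whence $\Lambda\ge\sigma+1$.

\smallskip\noindent\textbf{Step 2: General targets.}
Draw $k$ with probability $N(k)/M'$, draw $i,j$ uniformly from $B_k$, and draw $l$ uniformly from $B_i\cap B_k$. Then
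\[
d_\Y(y_j,y_k)\le d_\Y(y_j,\phi_k)+d_\Y(\phi_k,y_i)+d_\Y(y_i,\phi_l)+d_\Y(\phi_l,y_k).
\]
Both $(k,j)$ and $(k,i)$ are uniform on the $M'$ ordered adjacent pairs. A possible triple $(k,i,l)$ has probability $(M'|B_i\cap B_k|)^{-1}$. Summing over $k$, respectively $i$, and using Lemma~\ref{lem:cw}, we see that the adjacent pairs $(l,i)$ and $(l,k)$ take each value with probability at most $\kappa/M'$. Minkowski's inequality gives $\Pair^{1/p}\le(2+2\kappa^{1/p})\Opt^{1/p}$, proving (a).

\smallskip\noindent\textbf{Step 3: Classification and absolute error.}
Call an ordered adjacent pair $(k,j)$ an \emph{error} if $\phi_k\ne y_j$. Let $e_=$ and $e_{\ne}$ count the errors with $y_j=y_k$ and $y_j\ne y_k$. Call an ordered adjacent pair with $y_j\ne y_k$ \emph{crossed} if $\phi_k=y_j$ and $\phi_j=y_k$. If it is not crossed, then it or its reverse is an error. There are thus at most $2e_{\ne}$ disagreeing pairs that are not crossed.

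For distinct classes $a,b$, let $u_{ab}$ be the indicator vector of $\{k:y_k=a,\ \phi_k=b\}$. By Lemma~\ref{lem:ms}, the number of crossed pairs is
\[
\sum_{a\ne b}u_{ab}^\top Au_{ba}\le\sigma\sum_{a\ne b}u_{ab}^\top Au_{ab}\le\sigma e_=.
\]
As $\sigma\ge2$, we obtain $M'\Pair\le\sigma(e_=+e_{\ne})=\sigma M'\Opt$.

The bound $M'\Pair\le\sigma(e_=+e_{\ne})$ holds for arbitrary predictions. For absolute error, apply it to the labels $\mathbf 1_{\{y_k>s\}}$ and predictions $\mathbf 1_{\{\phi_k>s\}}$, and integrate over $s\in[0,1]$. This proves (b).

\smallskip\noindent\textbf{Step 4: Least squares.}
The minimizer $\phi_k$ is the mean of the feasible set, so we can treat each target coordinate $y\in\mathbb R^M$ separately. Let $\Delta=\operatorname{diag}(N(k))$. The stochastic matrix $\Pi=\Delta^{-1}A$ is self-adjoint for $\langle f,g\rangle=f^\top\Delta g/M'$. Expanding squares gives
\[
\Opt=\langle y,(I-\Pi^2)y\rangle,\qquad\Pair=2\langle y,(I-\Pi)y\rangle.
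\]
Split any $f\in\mathbb R^M$ into its positive and negative parts, $f=u-v$. Put $a=u^\top Au+v^\top Av$ and $b=2u^\top Av$. Then $f^\top Af=a-b$ and $f^\top\Delta f\ge|f|^\top A|f|=a+b$. The inequality $b\le\sigma a$ from Lemma~\ref{lem:ms} is equivalent to $a-b\ge-\frac{\sigma-1}{\sigma+1}(a+b)$. Hence every eigenvalue $\lambda$ of $\Pi$ lies in $[-\frac{\sigma-1}{\sigma+1},1]$ and satisfies $1-\lambda^2\ge\frac2{\sigma+1}(1-\lambda)$. Thus $\Opt\ge\Pair/(\sigma+1)$, proving (c).

\smallskip\noindent\textbf{Step 5: The kernel size.}
Represent the classes by orthogonal vectors of length $1/\sqrt2$, so that $c$ is squared Euclidean distance. Replacing $N(k)-1$ by $N(k)$ in $\Ker$ gives twice the least-squares optimum for these vectors. Step~4 now gives the lower bound in (d). For the upper bound, sum the triangle inequality $c(y_i,y_j)\le c(y_i,y_k)+c(y_k,y_j)$ over distinct $i,j\in B_k$.
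\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:ker}: the rate $\sqrt{\kappa M}$}

A \emph{$q$-sample} contains each data point independently with probability $q$. If $K\ge20rqM$, then a uniform sample of size $K$ can simulate $r$ independent $q$-samples with failure probability at most $1/20$. Indeed, draw the $r$ subsets on $M$ abstract positions. By Markov's inequality their union has size at most $K$ with probability at least $19/20$. In that case, fill its positions with distinct sampled points in random order.

\begin{proof}
\textbf{Step 1: Upper bounds.}
Let $\xi_k$ be the indicators of a $q$-sample. For symmetric weights $w_{kj}\in[0,1]$, put
\[
Z_w=q^{-2}\sum_k\sum_{j\in B_k\setminus\{k\}}w_{kj}\xi_k\xi_j.
\]
Then $\widehat M'=M+Z_1$ has mean $M'$. For $w_{kj}=c(y_k,y_j)$, the variable $Z_w$, denoted by $Z_c$, has mean $M'\Pair$. Only pairs with a common index are correlated. By Lemma~\ref{lem:cw} and $M'\ge M$,
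\begin{equation}\label{eq:var}
\frac{\Var Z_w}{M'^2}\le\frac1{M'^2}\Bigl(\frac{2M'}{q^2}+\frac4q\sum_kN(k)^2\Bigr)
\le\frac2{q^2M}+\frac{4\sqrt\kappa}{q\sqrt M}.
\end{equation}
Let $q$ be a large absolute constant times $\epsilon^{-2}\sqrt{\kappa/M}$. With probability at least $9/10$, both estimates are within $\epsilon M'/8$ of their means. In that case $\widehat P=Z_c/\widehat M'$ is within $\epsilon/2$ of $\Pair$. Return $\widehat P/\Lambda$ for $\Opt$, and $2\widehat P/(\sigma+1)$ for the classification kernel size. The guarantees follow from \eqref{eq:sandwich} and Theorem~\ref{thm:pair}(d).

\smallskip\noindent\textbf{Step 2: Lower bounds.}
Let $M\ge16\kappa$ and $b=\lceil\sqrt{M/\kappa}\rceil$, so that $(\kappa+1)b\le M\le\kappa b^2$. Take $y,y'$ at distance $1$. Place $b$ samples with target $y$ at each point of a packing of size $\kappa$ in the unit ball, and $b$ samples with target $y'$ at the origin. Complete the dataset with isolated samples. Then $M'\le5\kappa b^2$. Each of the $\kappa b$ outer anchors contributes at least $2^{1-p}b$ to $M'\Opt$, so $\Ker\ge\Opt\ge2^{1-p}/5$.

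Moving the $b$ central samples to isolated positions makes both quantities zero. If $(\rho+1)\epsilon<2^{1-p}/5$, no output is correct for both datasets. A successful procedure must therefore draw a moved sample with probability at least $1/2$. Hence $Kb/M\ge1/2$, and $K\ge\sqrt{\kappa M}/4$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:ker}: $M/\log M$ samples suffice}

The following weights compensate for feasible sets that a sample misses. They are a version of the estimators in \cite{ET,OSW}, and we include a short derivation.

\begin{lemma}\label{lem:weights}
For $0<q\le1/2$ and an integer $L\ge1$, there is a function $u:\mathbb N_0\to[-7^L,7^L]$ with $u(0)=0$ and $u(j)=1$ for $j\ge L$, such that
\[
|\E\,u(\Bin(N,q))-1|\le2e^{-qL}\qquad\text{for all }N\ge1.
\]
\end{lemma}

\begin{proof}
Put $a=1-q$ and
\[
V(w)=\frac q{q+aw}\Bigl(1-\bigl(a^2-a(1+a)w\bigr)^L\Bigr)=\sum_jv(j)w^j.
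\]
The bracket vanishes at $w=-q/a$, so $V$ is a polynomial of degree $L-1$. Cauchy's estimate on $|w|=2$ gives $|v(j)|\le1+5^L$. Substituting $w=qz/(1-az)$, we obtain
\[
\sum_{N\ge0}z^N\,\E\,v(\Bin(N,q))=\frac{V(w)}{1-az}=1-a^L\Bigl(\frac{a-z}{1-az}\Bigr)^L.
\]
The last fraction is analytic and bounded by $1$ on the closed unit disc. Hence $|\E\,v(\Bin(N,q))|\le a^L$ for $N\ge1$. Also $1-v(0)=a^{2L}$. Set $u(0)=0$ and $u(j)=1-v(j)$ for $j\ge1$. The error is at most $a^L+a^{2L}\le2e^{-qL}$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
It suffices to treat $\rho=1$. Put $\eta=\epsilon/10$.

\smallskip\noindent\textbf{Step 1: Finitely many draws from each feasible set.}
Write $F=\frac1{M'}\sum_kN(k)F_k$, where $N(k)F_k$ is the contribution of anchor $k$. There are $r=r(\Y,p,\eta)$ and a statistic $g$ with values in $[0,1]$ such that
\[
|\E\,g(i_1,\dots,i_r)-F_k|\le\eta
\]
whenever $i_1,\dots,i_r$ are independent and uniform on $B_k$. For $\Opt$, take $g=\min_z\frac1r\sum_tc(y_{i_t},z)$. The cost is $p$-Lipschitz in $z$, and at each point of a fixed finite net of $\Y$ the empirical mean has expected error at most $r^{-1/2}$. For $\Ker$, take $g=c(y_{i_1},y_{i_t})$ for the first $t$ with $i_t\ne i_1$, and $g=0$ if there is none. The error is then at most $2^{1-r}$.

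\smallskip\noindent\textbf{Step 2: The estimator.}
Take independent $q$-samples $S_{-1},S_0,\dots,S_r$, with $q\le1/2$ to be chosen. Apply Lemma~\ref{lem:weights} with $L=\lceil q^{-1}\log(4r/\eta)\rceil$. Let $\omega_{k,t}$ be $u(|S_t\cap B_k|)$ times the uniform distribution on $S_t\cap B_k$, and zero if this set is empty. The quantity
\[
Z=q^{-2}\sum_{k\in S_{-1}}|S_0\cap B_k|\int g\,d\omega_{k,1}\cdots d\omega_{k,r}
\]
depends only on sampled points. By symmetry, $\E\,\omega_{k,t}$ is $\beta_k$ times the uniform distribution on $B_k$, where $|\beta_k-1|\le\eta/(2r)$. Thus $|\beta_k^r-1|\le\eta$, and independence gives $|\E Z-M'F|\le2\eta M'$.

\smallskip\noindent\textbf{Step 3: The variance.}
By the Efron--Stein inequality \cite{BLM}, the variance of a function of independent bits is at most the sum of the mean squared changes caused by flipping each bit. Put $\Gamma=7^L$. Flipping the membership of $i$ in $S_{-1}$ or $S_0$ changes $Z$ by at most $q^{-2}\Gamma^rN(i)$.

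For $t\ge1$, flipping the membership of $i$ in $S_t$ affects $\omega_{k,t}$ only if $k\in B_i$. For such $k$, let $J=|(S_t\cap B_k)\setminus\{i\}|$, which has law $\Bin(N(k)-1,q)$. The change in $\omega_{k,t}$ has norm $2/(J+1)$ if $J\ge L$, and at most $2\Gamma$ otherwise. In both cases it is at most $2L\Gamma/(J+1)$. Moreover,
\[
\E\frac1{(J+1)^2}\le\E\frac2{(J+1)(J+2)}\le\frac2{q^2N(k)^2}.
\]
Using $|S_0\cap B_k|\le N(k)$ and summing over $k\in B_i$, we find that the change in $Z$ has $L^2$ norm at most $3Lq^{-3}\Gamma^rN(i)$. Lemma~\ref{lem:cw} yields
\[
\frac{\Var Z}{M'^2}\le9(r+2)L^2q^{-6}\Gamma^{2r}\sqrt{\frac\kappa M}\le e^{C_1/q}\sqrt{\frac\kappa M},
\]
where $C_1$ depends only on $r$ and $\eta$. Choose $q=4C_1/\log M$. This bound and \eqref{eq:var} both tend to zero. Therefore $Z/\widehat M'$, clipped to $[0,1]$, is within $\epsilon$ of $F$ with probability $1-o(1)$, uniformly over datasets. Simulating the $r+2$ samples requires at most $C_0M/\log M$ points.
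\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:ker}: $M/\log M$ samples are necessary}

Throughout this subsection, either $F=\Opt$ and $\rho<\Lambda$, or $F=\Ker$ and $\rho<\sigma+1$.

A \emph{template} $T$ is a finite, possibly empty, dataset. A \emph{pattern of order $h$} is an ordered $h$-tuple of target--input pairs, considered up to a common translation of the inputs. Let $a_h(T)$ be the counting measure of the patterns formed by all $|T|^h$ ordered tuples from $T$, with repetition allowed. If $\mu_k$ is the empirical distribution of the $k$-th feasible set of $T$, put
\[
F^\infty(T)=\sum_kN(k)\Psi(\mu_k),\qquad
\Psi(\mu)=\begin{cases}\min_z\int c(y,z)\,d\mu(y),&F=\Opt,\\ \iint c\,d\mu\,d\mu,&F=\Ker.\end{cases}
\]
Let $T^{(t)}$ be obtained by replacing each sample of $T$ by an independent $\operatorname{Poisson}(t)$ number of copies. Write $(M'F)(T)$ for the unnormalized value of $F$, which is zero for the empty template. As $t\to\infty$,
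\begin{equation}\label{eq:blow}
t^{-2}\,\E M'(T^{(t)})\to M'(T),\qquad t^{-2}\,\E(M'F)(T^{(t)})\to F^\infty(T).
\end{equation}
This follows from the law of large numbers, the continuity of $\Psi$ in total variation, and the uniformly integrable bound $t^{-2}|T^{(t)}|^2$.

\begin{lemma}[Equal pair statistics]\label{lem:templates}
There are finitely supported probability distributions $\pi_0,\pi_1$ on templates such that
\[
\int a_h\,d\pi_0=\int a_h\,d\pi_1\quad(h=0,1,2),
\qquad
\int F^\infty d\pi_1>\rho\int F^\infty d\pi_0.
\]
\end{lemma}

\begin{proof}
Put $\theta=1$ for $\Opt$ and $\theta=2$ for $\Ker$. There is a template $T_*$ with
\[
\theta\,(M'\Pair)(T_*)>\rho F^\infty(T_*).
\]
For $\Opt$ this follows from the definition of $\Lambda$. For $\Ker$ it follows from \eqref{eq:parallel}, whose left side is $F^\infty/2$. Shrink the inputs slightly and then perturb them. This makes them distinct without changing adjacency. Start with $\pi_0=\delta_{T_*}$.

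Call two adjacent samples with different targets a \emph{conflict}. For each unordered conflict $(y,x),(y',x+z)$ in $T_*$, give weight $1$ in $\pi_1$ to the template consisting of these two samples together with
\[
H\text{ copies of }\Bigl(y,\,x-\frac z{\|z\|}\Bigr)
\quad\text{and}\quad
H\text{ copies of }\Bigl(y',\,x+z+\frac z{\|z\|}\Bigr).
\]
Its four locations are collinear, and only consecutive ones are adjacent. Its only conflict is therefore the original pair. The feasible set at $x$ contains $H+1$ copies of $y$ and one copy of $y'$. Its contribution to $F^\infty$ tends to $\theta c(y,y')$ as $H\to\infty$, and the same holds at $x+z$. The required strict inequality thus holds for a large fixed $H$.

The two measures already have equal counts of every conflict pattern. We equalize the remaining counts by adding templates without conflicts, for which $F^\infty=0$.
\begin{enumerate}
\item For every other pattern of order two with distinct inputs, add the corresponding two-point template to the side with the smaller count. This balances the pattern and its reverse. The only other patterns of order two affected are those that repeat one point.
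\item Balance these repeated-point patterns by adding singletons with the relevant targets. All counts of order two now agree.
\item Suppose that one side has a deficit $s$ in the order-one count of a target $y$. Add to that side a singleton with target $y$ and weight $2s$. Add to the other side a template of two identical samples with target $y$ and weight $s/2$. This removes the deficit and raises both order-two counts by $2s$.
\item Equalize the total masses with the empty template, and normalize.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[Chebyshev extrapolation]\label{lem:cheb}
Let $t_0>0$, $0<\delta\le1/5$, $L\in\mathbb N$ and $R=t_0L^2/\delta^2$. There is a finitely supported signed measure $\nu$ on $[t_0,R]$ with $\int d\nu=1$, with $\int t^j\,d\nu=0$ for $1\le j\le L$, and with $\|\nu\|\le1+\delta$.
\end{lemma}

\begin{proof}
Take the $L+1$ extremal points of the Chebyshev polynomial of degree $L$ rescaled to $[t_0,R]$. Give each the value at $0$ of its Lagrange basis polynomial as mass. Then $\int f\,d\nu=f(0)$ for all polynomials $f$ of degree at most $L$. The masses alternate in sign, so $\|\nu\|$ is the absolute value of the rescaled Chebyshev polynomial at $0$. Hence
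\[
\|\nu\|=\cosh\Bigl(L\log\frac{1+\delta/L}{1-\delta/L}\Bigr)\le\cosh(3\delta)\le1+\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds]
Take $\pi_0,\pi_1$ from Lemma~\ref{lem:templates}, and let $m$ bound the sizes of their templates. Since $M'(T)$ is linear in $a_2(T)$, it has the same positive mean under both. The numbers
\[
v_i=\frac{\int F^\infty d\pi_i}{\int M'\,d\pi_i}\qquad(i=0,1)
\]
therefore satisfy $v_1>\rho v_0$. Fix $\epsilon_0>0$ with
\begin{equation}\label{eq:gap}
\rho(v_0+2\epsilon_0)<v_1-2\epsilon_0.
\end{equation}

\noindent\textbf{Step 1: Random components.}
Let $L=\lceil\log M\rceil$, take $\nu$ from Lemma~\ref{lem:cheb}, and put $d\gamma=t^{-2}d\nu$. Under hypothesis $i\in\{0,1\}$, generate a \emph{component} as follows. Draw $t$ from $|\gamma|/\|\gamma\|$. Draw $T$ from $\pi_i$ if $\gamma(\{t\})>0$, and from $\pi_{1-i}$ otherwise. Return $T^{(t)}$.

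The ratio of the expectations of $M'F$ and $M'$ for one component is
\[
\frac{\int t^{-2}\,\E[M'F\mid t]\,d|\nu|(t)}{\int t^{-2}\,\E[M'\mid t]\,d|\nu|(t)}.
\]
The positive part of $\nu$ has mass at least $1$, and the negative part has mass at most $\delta/2$. By \eqref{eq:blow} we can fix a small $\delta$ and a large $t_0$, both independent of $M$, so that this ratio is within $\epsilon_0/2$ of $v_i$. Note that $R=O(\log^2M)$.

\smallskip\noindent\textbf{Step 2: Datasets of size $M$.}
The expected size $\bar m$ of a component is the same under both hypotheses. It lies between a positive constant and $mR$. Take $n=\lceil(M+M^{3/4})/\bar m\rceil=O(M)$ independent components. Translate each by an independent uniform vector in its own cube of side $W$. Place these cubes so far apart that no samples of different components are adjacent. Both $M'$ and $M'F$ are then additive over components.

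Every fixed moment of the size of a component is bounded by a power of $\log M$. By the inequalities of Chebyshev and Markov, the following hold with probability $1-o(1)$: the total size lies in $[M,M+2M^{3/4}]$; the totals of $M'$ and $M'F$ are within $M^{3/4}$ of their means; and every component has size at most $M^{1/12}$. The mean of the total of $M'$ is at least $M$.

Let $\D_M$ be a uniformly random subset of $M$ of the generated samples, or an arbitrary dataset if there are too few. On the event above, the deletion affects at most $2M^{3/4}$ components. It changes each total by at most $2M^{3/4}M^{1/6}=o(M)$. Hence, under hypothesis $i$,
\begin{equation}\label{eq:conc}
|F(\D_M)-v_i|\le\epsilon_0\qquad\text{with probability }1-o(1).
\end{equation}

\noindent\textbf{Step 3: Indistinguishability.}
A $q$-sample of $T^{(t)}$ has the law of $T^{(s)}$ with $s=qt$. Listed in random order and considered up to translation, it has distribution
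\[
e^{-s|T|}\sum_{j\ge0}\frac{s^j}{j!}a_j(T)=\sum_{h\ge0}s^hQ_h(T),
\qquad
Q_h(T)=\sum_{j=0}^h\frac{(-|T|)^{h-j}a_j(T)}{j!\,(h-j)!}.
\]
The measure $|T|^{h-j}a_j(T)$ is the image of $a_h(T)$ under deletion of the last $h-j$ entries. Thus $Q_h(T)$ is a fixed linear function of $a_h(T)$, and $\|Q_h(T)\|\le(2m)^h/h!$. The difference between the two laws of a sampled component, up to translation, is
\[
\frac1{\|\gamma\|}\sum_{h\ge0}q^h\Bigl(\int t^h\,d\gamma\Bigr)\int Q_h\,d(\pi_0-\pi_1).
\]
The terms with $h\le2$ vanish by Lemma~\ref{lem:templates}, and those with $3\le h\le L+2$ vanish by Lemma~\ref{lem:cheb}. Choose $q=\delta^2/(2e^3mt_0L)$, so that $2emqR/L=e^{-2}$. Since $h!\ge(h/e)^h$, the difference has norm at most
\[
2\sum_{h>L}\frac{(2mqR)^h}{h!}\le2\sum_{h>L}e^{-2h}\le M^{-2}.
\]
Summing over the $n$ independent components gives total variation distance $o(1)$.

It remains to account for the absolute positions. Given a nonempty sampled component before translation, its first input after translation is uniform on its cube shifted by one of finitely many fixed template locations. This law is within $O(1/W)$ in total variation of the uniform law on the unshifted cube. The pattern and the first input determine the observation. Taking $W=M^2$, we conclude that the two laws of a $q$-sample of all generated points have total variation distance $o(1)$.

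\smallskip\noindent\textbf{Step 4: Conclusion.}
Let $K\le qM/2$. With probability $1-o(1)$ the $q$-sample has at least $K$ points. Choosing $K$ of them uniformly then gives a uniform $K$-sample of the generated points. A uniform $K$-sample of $\D_M$ has this same law, outside an event of probability $o(1)$. The observations under the two hypotheses are therefore at total variation distance $o(1)$.

Suppose that a procedure succeeds with $K$ samples and tolerance $\epsilon\le\epsilon_0$. By \eqref{eq:conc}, with probability at least $3/4-o(1)$ its output satisfies $\widehat F\le v_0+2\epsilon_0$ under hypothesis $0$, and $\rho\widehat F\ge v_1-2\epsilon_0$ under hypothesis $1$. These events are disjoint by \eqref{eq:gap}, a contradiction for large $M$. Thus $K_F(M,\rho,\epsilon)>qM/2\ge c_0M/\log M$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sigma}}

\begin{proof}
The balls of radius $1/2$ around a packing in the unit ball are disjoint and lie in the ball of radius $3/2$, so $\kappa\le3^d$. Every row and column of a proximity matrix between packings has sum at most $\kappa$, so $\sigma\le\kappa$. Taking $P=\{0\}$ gives $\sigma\ge\sqrt\kappa$.

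The norm of such a matrix is at least the number of its nonzero entries divided by $\sqrt{|P||Q|}$. Long segments of the even and odd multiples of a unit vector therefore give $\sigma\ge2$.

Let $d\ge2$ and let $e_1$ be an extreme point of the unit ball. By continuity there is a unit vector $e_2$ with $\|e_1+e_2\|=\|e_1-e_2\|$. This common value exceeds $1$, since $e_1$ is the midpoint of $e_1\pm e_2$. Let $a,b$ be integers, not both zero, with $a+b$ even. Then either $|a|=|b|$ or $\bigl||a|-|b|\bigr|\ge2$, and in both cases $\|ae_1+be_2\|>1$. The even and odd points in a large box of the lattice $\mathbb Ze_1+\mathbb Ze_2$ thus form two packings, which give $\sigma\ge4$.

For the maximum norm, the unit ball is covered by $2^d$ cubes of diameter $1$, so $\kappa\le2^d$. Large boxes in $(2\mathbb Z)^d$ and $(2\mathbb Z+1)^d$ give $\sigma\ge2^d$. Finally, two points of a packing in the Euclidean unit disc subtend an angle greater than $\pi/3$ at the origin, so $\kappa\le5$ there.
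\end{proof}

\end{document}
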